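\documentclass[11pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[A resolvent proof of the Demni--Hamdi formula]{A resolvent proof of the Demni--Hamdi formula for the free Jacobi process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The free Jacobi process measures the angle between two projections, one of which is rotated by a free unitary Brownian motion. When both projections have rank $\alpha\in(0,1)$ and the initial spectral distribution is $\delta_1$, Demni and Hamdi computed its moment generating function near the origin by integrating a nonlinear partial differential equation. We give a short algebraic proof of their formula, for every such $\alpha$ and every $t>0$. It takes place at a fixed time and involves no differential equation. Its inputs are the definition of freeness and the spectral distribution of the free unitary Brownian motion. The same proof applies when the Brownian motion is replaced by an invertible operator which is $\star$-free from the projection, provided that this operator and its inverse have nonzero traces.
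\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{The free unitary Brownian motion and the free Jacobi process}
The free unitary Brownian motion $(Y_t)_{t\ge0}$ was introduced by Biane as the large-size limit of the Brownian motion on the unitary group (\cite{Bia}). Its spectral distribution is specified by the map
\begin{equation*}
\xi_t(u):=\frac{u-1}{u+1}\,e^{tu/2},
\end{equation*}
which inverts the Herglotz transform of $Y_t$ (\cite{Bia}, \cite{Bia1}). More precisely, if $\tau$ denotes the trace, then for all complex $u$ close to $1$,
\begin{equation}\label{Biane}
H_t(\xi_t(u))=u,\qquad\text{where}\quad H_t(\zeta):=2\tau\big[(1-\zeta Y_t)^{-1}\big]-1 .
\end{equation}

Squared singular values of corners of the unitary Brownian motion lead in the same limit to the free Jacobi process $PY_tQY_t^{\star}P$, where $P$ and $Q$ are projections. Using free stochastic calculus, Demni showed that its Cauchy--Stieltjes transform solves a nonlinear partial differential equation (pde), see \cite{Dem}. For $P=Q$ of rank $1/2$, this pde was solved in \cite{DHH}. That case is special: the symmetry $S=2P-1$ is centered, and a freeness argument shows that $SY_tSY_t^{\star}$ is distributed as $Y_{2t}$ (see \cite{DHsum}, Section 3.1).

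For $P=Q$ of arbitrary rank, Demni and Hmidi derived a pde for the Herglotz transform of $SY_tSY_t^{\star}$ and computed its characteristic flow (\cite{DHm}). This flow was studied further in \cite{DHflow}, and general pairs of projections were treated in \cite{Ham}. Later, Demni and Hamdi returned to the pde of \cite{Dem} and reduced its characteristic system to a Riccati equation (\cite{DH}). This gave the closed formula which is the subject of the present paper. For ranks other than $1/2$, the derivations of this formula that we know of all require first to establish an evolution equation and then to integrate it.

\subsection{The formula and our contribution}
We work in a von Neumann algebra $\mathscr A$ with a faithful tracial state $\tau$, and we identify scalars with multiples of the unit. Let $P,Q\in\mathscr A$ be orthogonal projections with
\begin{equation*}
\tau(P)=\tau(Q)=\alpha\in(0,1),
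\end{equation*}
such that $\{P,Q\}$ is $\star$-free from $(Y_t)_{t\ge0}$. Write $\mu_t$ for the spectral distribution of $PY_tQY_t^{\star}P$ in $(P\mathscr AP,\tau/\alpha)$, and
\begin{equation*}
M_t(z):=1+\frac1\alpha\sum_{n\ge1}\tau\big[(PY_tQY_t^{\star}P)^n\big]z^n,\qquad |z|<1,
\end{equation*}
for its moment generating function. Finally, set
\begin{equation*}
\kappa:=2\alpha-1,\qquad A:=\frac{1-2\alpha}{2\alpha},\qquad
\Phi(u):=\frac{u^2}{u^2-\kappa^2}\,\frac{4\xi_{2t}(u)}{(1+\xi_{2t}(u))^2}.
\end{equation*}
The following statement is Theorem 1 of \cite{DH}, where the map $J$ is denoted $J^{(\alpha)}_{4\alpha t}$.

\begin{teo}\label{Th1}
Let $\alpha\in(0,1)$ and $t>0$, and suppose that $\mu_0=\delta_1$. There is a unique analytic germ $J$ at the origin with $J(0)=1/(2\alpha)$ and $\Phi(2\alpha J(z))=z$. For $z$ near the origin, and with the principal square root,
\begin{equation}\label{F1}
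M_t(z)=\frac{-A+\sqrt{A^2z+(1-z)J(z)^2}}{1-z}.
\end{equation}
For such $z$, one also has
\begin{equation}\label{F2}
M_t(z)=J(z)\,\frac{1+\psi(z)}{1-\psi(z)}-A,
\end{equation}
where
\begin{equation*}
\psi(z):=\frac{(J(z)-A-1)(J(z)-A)}{(J(z)+A+1)(J(z)+A)}\,e^{2\alpha tJ(z)}.
\end{equation*}
\end{teo}

Our contribution is to deduce this theorem directly from \eqref{Biane}, which involves no projection. The hypothesis on $\mu_0$ forces $Q=P$. We multiply a linear combination of $P$, $Y_tPY_t^{\star}$ and $1$ by a resolvent of $Y_t$ on the left and by a resolvent of $Y_t^{\star}$ on the right. The inverse of the result is a geometric series of alternating products of centered operators, and by the definition of freeness only one term contributes to the trace we need. Neither the pde nor the stochastic calculus behind it is used, and there are no characteristic curves to integrate.

The device of expanding in centered resolvents comes from Haagerup's treatment of the $R$- and $S$-transforms (\cite{Haa}, see also \cite{Leh}). There it is applied to a sum or a product of two free operators. Here $P$ and $Y_tPY_t^{\star}$ are not free, and the step that makes the device available is the identity \eqref{Key} below. The map $\Phi$ is not new either: it appears in the flow of Demni and Hmidi (\cite{DHm}, see also equation (5) and Lemma 1 in \cite{DHflow}).

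Section 2 contains the whole proof of Theorem \ref{Th1}. In Section 3, we observe that the same proof covers operators other than $Y_t$.

\section{Centered resolvents: proof of Theorem \ref{Th1}}

There are three steps. We first compute one trace using freeness. We then turn it into a value of $M_t$ by a factorization valid for any two projections. Lastly, we invert $\Phi$.

Since $\mu_0=\delta_1$, we have $\tau(PQ)=\alpha$. Hence $\tau[(P-Q)^2]=0$ and $Q=P$. Fix $t>0$ and write $Y:=Y_t$ and $\tilde P:=YPY^{\star}$. Throughout, $u=1+2w$, where $w\ne0$ is a sufficiently small complex number, and
\begin{equation*}
\xi:=\xi_{2t}(u),\qquad c:=\frac{(u-\kappa)-(u+\kappa)\xi}{2u},\qquad T:=P-\xi\tilde P-c .
\end{equation*}
Note that $\xi\to0$ and $c\to1-\alpha\in(0,1)$ as $w\to0$.

\subsection{A trace computation}

\begin{lem}\label{L1}
The operator $T$ is invertible and $\tau(PT^{-1})=1+w$.
\end{lem}

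\begin{proof}
Put $\zeta:=\xi_t(u)$, so that $w\xi=(1+w)\zeta^2$. By \eqref{Biane}, the moments of $Y$ are real, so they equal those of $Y^{\star}$. Applying \eqref{Biane} to both operators, we may write
\begin{equation*}
L:=(1-\zeta Y)^{-1}=1+w+a,\qquad R:=(1-\zeta Y^{\star})^{-1}=1+w+b,
\end{equation*}
where $\tau(a)=\tau(b)=0$. Since $\zeta=O(|w|)$, the norms of $a$ and $b$ are $O(|w|)$. We also center the projection by setting $p:=P-\alpha$. As $\alpha(1-\xi)-c=\kappa(1+w-w\xi)/u$, we have
\begin{equation*}
T=p-\xi YpY^{\star}+\frac{\kappa(1+w)}{u}(1-\zeta^2).
\end{equation*}
The relations $\zeta LY=L-1$ and $\zeta Y^{\star}R=R-1$ give
\begin{align*}
L(p-\xi YpY^{\star})R&=(1+w+a)p(1+w+b)-\frac{1+w}{w}(w+a)p(w+b)=(1+w)p-\frac{apb}{w},\\
(1-\zeta^2)LR&=LR-(L-1)(R-1)=u+a+b .
\end{align*}
Therefore
\begin{equation}\label{Key}
LTR=(1+w)(p+\kappa-N),\qquad N:=\frac{apb}{w(1+w)}-\frac{\kappa}{u}(a+b).
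\end{equation}
Now $P^2=P$ reads $p(p+\kappa)=\alpha(1-\alpha)$, so the inverse of $p+\kappa$ is $\hat p:=p/(\alpha(1-\alpha))$. Since $\|N\|=O(|w|)$, it follows that $T$ is invertible, with the norm convergent expansion
\begin{equation}\label{Series}
T^{-1}=\frac1{1+w}\sum_{n\ge0}(1+w+b)\,\hat p\,(N\hat p)^n\,(1+w+a).
\end{equation}

Call a \emph{word} any nonempty product in which the letter $p$ alternates with letters from $\{a,b\}$. All three letters are centered, and $a,b$ lie in the $C^{\star}$-algebra generated by $Y$. So every word has trace zero, by the definition of freeness. Moreover, $\tau(PW)=0$ for every word $W$ other than the single letter $p$. Indeed, if $W$ begins with $a$ or $b$, then $PW=pW+\alpha W$ is a linear combination of words. Otherwise $W=pW'$, where the word $W'$ begins with $a$ or $b$, and $PW=(1-\alpha)PW'$.

Each summand in \eqref{Series} is a finite linear combination of words. The single letter $p$ occurs only for $n=0$, through the term $(1+w)^2\hat p$. Hence $\tau(PT^{-1})=(1+w)\tau(P\hat p)=1+w$.
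\end{proof}

\begin{rem}
This computation also explains how to find $T$. The coefficient $\xi$ is chosen to cancel the terms $ap$ and $pb$, which would break the alternation. The constant $c$ is then chosen to produce $p+\kappa$, the only translate of $p$ with a centered inverse.
\end{rem}

\subsection{From a sum to a product of projections}

\begin{lem}\label{L2}
Let $z:=\Phi(u)$ and $\psi:=\xi\,(u+\kappa)/(u-\kappa)$. Then
\begin{equation}\label{Param}
2\alpha M_t(z)-\kappa=u\,\frac{1+\psi}{1-\psi}.
\end{equation}
\end{lem}

\begin{proof}
The definition of $c$ gives
\begin{equation*}
c=\frac{(u-\kappa)(1-\psi)}{2u},\qquad 1-c=\frac{(u+\kappa)(1+\xi)}{2u},\qquad c+\xi=\frac{(u-\kappa)(1+\xi)}{2u}.
\end{equation*}
In particular $z(1-c)(c+\xi)=\xi$. Since $P$ and $\tilde P$ are projections, we get
\begin{equation*}
(P-c)(1-zP\tilde P)(c+\xi\tilde P)=cT+\big[\xi-z(1-c)(c+\xi)\big]P\tilde P=cT .
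\end{equation*}
The three factors on the left are invertible for small $w$, and $c+\xi\tilde P=P-T$. Thus
\begin{equation*}
c\,(1-zP\tilde P)^{-1}=(P-T)T^{-1}(P-c)=PT^{-1}(P-c)-(P-c).
\end{equation*}
We take traces and use Lemma \ref{L1}, together with $\tau[(P\tilde P)^n]=\tau[(P\tilde PP)^n]$ for $n\ge1$:
\begin{equation*}
1-\alpha+\alpha M_t(z)=\frac{(1-c)(1+w)-\alpha+c}{c}=\frac{u-\kappa}{2c}-w=\frac{u}{1-\psi}-\frac{u-1}{2}.
\end{equation*}
Multiplying by $2$ and subtracting $1$ gives \eqref{Param}.
\end{proof}

\subsection{Inverting $\Phi$: conclusion of the proof}
The map $\Phi$ is analytic near $u=1$, with
\begin{equation*}
\Phi(1)=0,\qquad \Phi'(1)=\frac{e^t}{2\alpha(1-\alpha)}\neq0 .
\end{equation*}
This proves that $J$ exists and is unique. For small $z\ne0$, write $J=J(z)$ and $M=M_t(z)$, and apply Lemma \ref{L2} with $u=2\alpha J$. Since $\kappa=-2\alpha A$ and $1=2\alpha(A+1)$, the number $\psi$ of the lemma equals $\psi(z)$, and \eqref{Param} divided by $2\alpha$ is \eqref{F2}.

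Next, \eqref{F2} says that $(1-\psi)M=(J-A)+(J+A)\psi=(J-A)(1+\xi)$, whence
\begin{equation*}
zM^2=\frac{4J^2\xi}{(J^2-A^2)(1+\xi)^2}\,M^2=\frac{4J^2\psi}{(1-\psi)^2}=(M+A)^2-J^2 .
\end{equation*}
After multiplication by $1-z$, this rearranges to
\begin{equation*}
\big[(1-z)M+A\big]^2=A^2z+(1-z)J^2 .
\end{equation*}
The bracket is close to $1+A=1/(2\alpha)>0$, so it is the principal square root of the right-hand side. This is \eqref{F1}. At $z=0$, both formulas read $M_t(0)=1$. The proof of Theorem \ref{Th1} is complete. \qed

\begin{rem}
If $\alpha=1/2$, then $\kappa=A=0$, $\psi=\xi_{2t}(J)$ and $z=4\psi/(1+\psi)^2$. So \eqref{F1} becomes the formula of \cite{DHH}:
\begin{equation*}
M_t(z)=\frac{1}{\sqrt{1-z}}\,H_{2t}\left(\frac{1-\sqrt{1-z}}{1+\sqrt{1-z}}\right).
\end{equation*}
\end{rem}

\section{Other conjugating operators: beyond the Brownian motion}

Our argument relies on the equality $Q=P$, so unlike the pde it does not address other initial distributions. On the other hand, it uses very little about $Y_t$. Recall that if $\tau(X)\ne0$, then the $S$-transform of $X$ is the analytic germ $S_X$ at the origin determined by
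\begin{equation*}
\tau\left[\Big(1-\frac{w}{1+w}S_X(w)X\Big)^{-1}\right]=1+w,
\end{equation*}
and that $S_X(0)=1/\tau(X)$. With this notation, \eqref{Biane} reads $S_{Y_t}(w)=e^{t(1+2w)/2}$.

\begin{pro}
Let $P$ be an orthogonal projection of rank $\alpha\in(0,1)$. Let $Y\in\mathscr A$ be invertible and $\star$-free from $P$, with $\tau(Y)\tau(Y^{-1})\ne0$, and set
\begin{equation*}
E(u):=S_Y\Big(\frac{u-1}{2}\Big)\,S_{Y^{-1}}\Big(\frac{u-1}{2}\Big).
\end{equation*}
Replace $\xi_{2t}(u)$ by $E(u)(u-1)/(u+1)$ in the definition of $\Phi$, and $e^{2\alpha tJ(z)}$ by $E(2\alpha J(z))$ in the definition of $\psi(z)$. Then the conclusions of Theorem \ref{Th1} hold with $M_t(z)$ replaced by
\begin{equation*}
1+\frac1\alpha\sum_{n\ge1}\tau\big[(PYPY^{-1}P)^n\big]z^n .
\end{equation*}
\end{pro}

\begin{proof}
In Section 2, replace $Y^{\star}$ by $Y^{-1}$ and take $L=(1-\zeta Y)^{-1}$ and $R=(1-\zeta'Y^{-1})^{-1}$, where
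\begin{equation*}
\zeta:=\frac{w}{1+w}S_Y(w),\qquad \zeta':=\frac{w}{1+w}S_{Y^{-1}}(w).
\end{equation*}
Both numbers are $O(|w|)$, and we have $\tau(L)=\tau(R)=1+w$ and $w\xi=(1+w)\zeta\zeta'$. So the proof of Lemma \ref{L1} holds with $\zeta\zeta'$ in place of $\zeta^2$. The factorization in Lemma \ref{L2} only needs $P$ and $\tilde P=YPY^{-1}$ to be idempotent. Finally, $\Phi'(1)=E(1)/(2\alpha(1-\alpha))\neq0$, so the last step is unchanged.
\end{proof}

The trace condition is automatic when $Y$ is positive and invertible. In particular, the proposition applies to the free non-compact Jacobi process $Ph_tPh_t^{-1}P$ studied by Auer, Demni and Gilliers (\cite{ADG}), where $h_t$ is the free positive Brownian motion.

\begin{thebibliography}{99}

\bibitem{ADG} M. Auer, N. Demni, N. Gilliers. Brownian motion on the complex general linear group and the non-compact Jacobi process. arXiv:2609.16708.

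\bibitem{Bia} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. In \emph{Free probability theory}, Fields Inst. Commun. 12, Amer. Math. Soc., 1997, 1--19.

\bibitem{Bia1} P. Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997), 232--286.

\bibitem{Dem} N. Demni. Free Jacobi process. \emph{J. Theoret. Probab.} 21 (2008), 118--143.

\bibitem{DHflow} N. Demni, T. Hamdi. Inverse of the flow and moments of the free Jacobi process associated with one projection. \emph{Random Matrices Theory Appl.} 7 (2018), 1850001. Numbering as in arXiv:1611.00233.

\bibitem{DHsum} N. Demni, T. Hamdi. Summing free unitary Brownian motions with applications to quantum information. arXiv:2210.00208.

\bibitem{DH} N. Demni, T. Hamdi. Spectral properties of the free Jacobi process associated with equal rank projections. arXiv:2501.07552.

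\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. Spectral distribution of the free Jacobi process. \emph{Indiana Univ. Math. J.} 61 (2012), 1351--1368.

\bibitem{DHm} N. Demni, T. Hmidi. Spectral distribution of the free Jacobi process associated with one projection. \emph{Colloq. Math.} 137 (2014), 271--296.

\bibitem{Haa} U. Haagerup. On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables. In \emph{Free probability theory}, Fields Inst. Commun. 12, Amer. Math. Soc., 1997, 127--148.

\bibitem{Ham} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. \emph{Anal. PDE} 11 (2018), 2137--2148.

\bibitem{Leh} F. Lehner. On the computation of spectra in free probability. \emph{J. Funct. Anal.} 183 (2001), 451--471.

\end{thebibliography}

\end{document}
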